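\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator*{\argmax}{argmax}

\title{One Derivative, Two Averages:\\ A Short Proof of the $1/T$ Rate for BRiTE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The BRiTE algorithm of Zhong et al.\ trains a language model to reason by alternating between a posterior over rationales and a maximum-likelihood fit. Its main theorem states that, for a concave objective, the optimality gap after $T$ updates is at most $1/T$ times the KL divergence from the initial model to an optimal one. Existing proofs go through mirror descent. We give a direct proof in three displayed formulas, with no auxiliary lemma. It differentiates the log-probability once, in the direction of the optimum, and averages the result under the current and the previous posterior. The same lines give a stronger bound, with the divergence between posteriors in place of the divergence between models. Separately, we show that the constant is optimal, and that the printed theorem has an index that is off by one and must be read as in its original proof.
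\end{abstract}

\section{Introduction}

A language model that reasons produces a rationale before its answer. Treating the rationale as a latent variable leads to training methods of expectation-maximization (EM) type \citep{dlr}. \citet{brite} gather several such methods into one algorithm, BRiTE, and prove that it converges at rate $1/T$ when the objective is concave.

Their proof works in a reproducing kernel Hilbert space (RKHS). It expresses the KL divergence as a Bregman divergence, recasts the update as a mirror step, and then carries out the analysis of mirror descent. The shortest earlier proof that we know, by \citet{kks}, makes the same reduction and cites the analysis. Yet the bound itself involves only probabilities. Our aim is therefore \emph{to obtain the rate directly from Bayes' rule and one-variable calculus.} The contributions are as follows.
\begin{itemize}
\item We prove the rate from a single identity (Theorem~\ref{thm:main}). Write $p_t$ for the model after $t$ updates, $q_t$ for its posterior, $\Delta_t$ for its optimality gap, and $p_*,q_*$ for the optimal pair. Averaging the identity in two ways gives
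\begin{equation}\label{eq:chain}
\Delta_{t+1}+\KL(p_{t+1}\|p_*)\;\le\;\KL(q_t\|q_*)\;\le\;\KL(p_t\|p_*).
\end{equation}
The right inequality is concavity, and the left one comes from optimality of the update. Summing gives the theorem. The complete proof is in Appendix~\ref{app:main}.
\item The proof covers every convex class of logits, with no kernel and no assumption that maximizers are unique or interior. It also replaces the numerator $\KL(p_0\|p_*)$ by the smaller $\KL(q_0\|q_*)$.
\item Two examples, which the proof does not use, settle the correct form of the statement (Propositions~\ref{prop:param} and~\ref{prop:sharp}). Concavity in an arbitrary parameter does not suffice, and the denominator cannot exceed the number of updates performed.
\end{itemize}

\subsection{Related Works}

\paragraph{EM as Mirror Descent.}
\citet[Proposition~1 and Corollary~1]{kks} show that EM in an exponential family is mirror descent on a relatively smooth objective. They deduce the $1/T$ rate from \citet[Theorem~3.1]{lfn}; see also \citet{bbt}. \citet{fms} extend this approach to mixtures of experts, and \citet[Appendix~C.1]{brite} write out the mirror descent argument for RKHS logits. \citet{dtab} prove that the rate is optimal for general relatively smooth problems. Proposition~\ref{prop:sharp} gives a tight instance within the BRiTE model.

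\paragraph{EM as a Proximal Method.}
\citet{ch} identify EM with a proximal point method whose penalty is a KL divergence between posteriors. For regular exponential families, a bound with numerator $\KL(q_0\|q_*)$ can also be reached by combining their observation with the Bregman proximal analysis of \citet{ct93}. We therefore do not claim the use of posterior divergences as new. That route relies on the Bregman three-point identity, and it needs a further comparison of divergences to reach the BRiTE bound.

\paragraph{Alternating Projections.}
The idea of proving one inequality for each half of an iteration goes back to the three-point and four-point properties of \citet{ct84}. \citet{laf} and \citet{hayashi} derive rates for alternating schemes in this tradition. Csisz\'ar and Tusn\'ady treat convex sets of distributions and place the optimum in the first argument of the divergence. Here the logits form the convex set, and the optimum is in the second argument. Two of our steps are classical facts, each derived in place. The slope of the objective is Fisher's identity, and the optimality inequality is equivalent to the Pythagorean inequality for log-convex families \citep{cm}. Our contribution is to obtain both halves of \eqref{eq:chain}, and hence the theorem, from one derivative.

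\subsection{Notations}

We write $\EE_p[h]=\sum_u p(u)h(u)$ and $\KL(p\|q)=\EE_p[\log(p/q)]$, with sums taken over the support of $p$. The only property of the divergence needed for the theorem is $\KL\ge0$. Indicators are written $\mathbf 1\{\cdot\}$.

\section{Preliminaries}

This section restates the setting of \citet{brite} with the prompt $x$ fixed.

\paragraph{Model and Objective.}
The model generates a pair $u=(z,y)\in\mathcal Z\times\mathcal Y$, consisting of a rationale and an answer, with probability
\[
p_\theta(u)=\PP(z,y\mid x,\theta)\;\propto\;\exp f_\theta(u),
\]
where the logits $f_\theta$ are real-valued. Token strings have bounded length, so $\mathcal Z\times\mathcal Y$ is finite. (Appendix~\ref{app:countable} covers countable spaces.) An evaluation signal $o$ is then drawn from a law $\PP(o\mid x,z,y)$ that does not involve $\theta$. Given target sets $\mathscr Z,\mathscr Y,\mathscr O$, put
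\[
w(u)=\mathbf 1\{z\in\mathscr Z,\ y\in\mathscr Y\}\cdot\PP(o\in\mathscr O\mid x,z,y),
\]
and suppose that $w\not\equiv0$. The objective is
\[
\cL(\theta)=\log\PP(z\in\mathscr Z,\,y\in\mathscr Y,\,o\in\mathscr O\mid x,\theta)=\log\EE_{p_\theta}[w].
\]

\paragraph{The BRiTE Updates.}
The first step of BRiTE conditions the law of $(z,y,o)$ on the target event. By Bayes' rule, the resulting law of $u$ is
\begin{equation}\label{eq:bayes}
q_\theta=w\,p_\theta\,e^{-\cL(\theta)}.
\end{equation}
All these posteriors have the same support $\{w>0\}$. The second step fits the model to the posterior. Starting from $\theta_0$, a run of BRiTE is thus any sequence with
\begin{equation}\label{eq:update}
\theta_{t}\in\argmax_\theta\ \EE_{q_{\theta_{t-1}}}[\log p_\theta],\qquad t\ge1.
\end{equation}

\section{Convergence Guarantee and Its Scope}

We first state the theorem, and then compare it with the earlier statement and proofs.

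\subsection{The $1/T$ Rate}

\begin{assumption}\label{ass}
The class of logits $\cF=\{f_\theta\}$ is convex, and $\cL$ is concave as a function of the logits $f_\theta\in\cF$.
\end{assumption}

An RKHS is a linear space, so it is an admissible class, as is any convex subset of it. Given a maximizer $\theta^*$ of $\cL$, we abbreviate
\[
p_t=p_{\theta_t},\quad q_t=q_{\theta_t},\quad p_*=p_{\theta^*},\quad q_*=q_{\theta^*},\quad \Delta_t=\cL(\theta^*)-\cL(\theta_t).
\]

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, every run of BRiTE satisfies, for all $T\ge1$,
\[
\min_{1\le t\le T}\Delta_t\;\le\;\frac1T\sum_{t=1}^T\Delta_t\;\le\;\frac{\KL(q_0\|q_*)}{T}\;\le\;\frac{\KL(p_0\|p_*)}{T}.
\]
\end{theorem}

\begin{proof}
The proof is in Appendix~\ref{app:main}.
\end{proof}

The inequality between the two ends is the main theorem of \citet[Section~3.2]{brite}, in the form that their proof establishes. The minimum is attained at $t=T$, by the usual monotonicity of EM: \eqref{eq:bayes}, Jensen's inequality and \eqref{eq:update} give
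\[
\Delta_{t-1}-\Delta_t=\log\EE_{q_{t-1}}[p_t/p_{t-1}]\ge\EE_{q_{t-1}}[\log(p_t/p_{t-1})]\ge0.
\]
The posterior bound can be strictly better than the original one.

\begin{example}[Supervised Fine-Tuning]
If $w$ is supported on a single pair $(z,y)$, then $q_0=q_*$. The posterior bound is zero, and it correctly says that one update reaches the optimum. The original bound is positive whenever $p_0\neq p_*$.
\end{example}

\subsection{Connections to the Existing Statement and Proofs}

Theorem~\ref{thm:main} departs from the printed wording of \citet{brite} in two places. In both it follows their proof, and in both the literal wording is false.

\paragraph{The Meaning of Concavity.}
Their statement asks that $f_\theta$ lie in an RKHS and that $\cL$ be concave. Their proof treats $f_\theta$ itself as the free variable. It uses the tangent inequality for $\cL$ in that variable, and it sets the gradient of the update objective in that variable to zero. Taken in the direction $f_{\theta^*}-f_{\theta_t}$, these two facts give the inequalities in \eqref{eq:E} and \eqref{eq:M}, which are our only uses of Assumption~\ref{ass}. Our proof therefore applies whenever theirs does. Concavity in an arbitrary parameter is not enough.

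\begin{proposition}\label{prop:param}
There is a model with $\theta\in[0,1]$, logits in an RKHS, and $\cL$ affine in $\theta$, for which a run of BRiTE has $\Delta_t=1$ for all $t$.
\end{proposition}

\begin{proof}
The construction is in Appendix~\ref{app:param}.
\end{proof}

\paragraph{The Initial Index.}
Their printed bound is $\min_{1\le t\le T}\Delta_t\le\KL(p_1\|p_*)/T$, although only $T-1$ updates separate $\theta_1$ from $\theta_T$. Their proof telescopes from $t=0$, which yields $\KL(p_0\|p_*)/T$ as in Theorem~\ref{thm:main}. The correction is needed for every $T$.

\begin{proposition}\label{prop:sharp}
For every integer $T\ge1$ and real $C>T-1$, there are a model satisfying Assumption~\ref{ass}, with $\cF$ a one-dimensional RKHS, and a run $\theta_0,\theta_1,\dots$ such that
\[
\min_{1\le t\le T}\Delta_t>\frac{\KL(p_1\|p_*)}{C}.
\]
\end{proposition}

\begin{proof}
The construction is in Appendix~\ref{app:sharp}.
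\end{proof}

Taking $C=T$ refutes the printed indexing. Restarting the run at $\theta_1$ shows that the denominator in Theorem~\ref{thm:main} cannot be replaced by any larger number.

\paragraph{What the Proof Removes.}
Written out in full, the proofs of \citet{kks} and \citet{brite} compute the gradients of the objective and of the log-partition function. Before applying concavity and telescoping, they then establish four facts:
\begin{enumerate}
\item the KL divergence is the Bregman divergence of the log-partition function;
\item the update is a mirror step for that divergence;
\item the objective satisfies a relative smoothness inequality between consecutive iterates;
\item a mirror step satisfies the three-point inequality.
\end{enumerate}
Our proof needs none of these as a step. It reaches the same one-step estimate, namely the outer inequality of \eqref{eq:chain}, and it discards the same nonnegative term $\KL(q_{t-1}\|q_t)$ that underlies the third fact. The saving comes from applying concavity and optimality at the same iterate and along the same segment, so that one derivative serves both. The previous iterate enters only through its posterior. The quantities $\cL(\theta_{t})-\cL(\theta_{t-1})$ and $\KL(p_{t-1}\|p_t)$, which the mirror descent analysis introduces and later cancels, never appear.

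\section{Conclusion}

The $1/T$ rate of BRiTE has a direct explanation. Under concavity, passing to the posterior does not increase the KL divergence to the optimum. Refitting the model then lowers that divergence by at least the remaining optimality gap. Both facts are averages of one derivative, and together they give the optimal constant. Like the original theorem, the result concerns exact updates and an objective that is concave in the logits.

\appendix

\section{Convergence Results}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Fix $t\ge0$. For $s\in[0,1]$, the logits $(1-s)f_{\theta_t}+sf_{\theta^*}$ lie in $\cF$ and define the model
$\pi_s=p_t\,(p_*/p_t)^s\big/\,\EE_{p_t}[(p_*/p_t)^s]$.
Differentiating, and then using Bayes' rule \eqref{eq:bayes}, we have on $\{w>0\}$
\begin{equation}\label{eq:score}
g:=\frac{d}{ds}\log\pi_s\Big|_{s=0}
=\KL(p_t\|p_*)-\log\frac{p_t}{p_*}
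=\KL(p_t\|p_*)+\Delta_t-\log\frac{q_t}{q_*}.
\end{equation}

\emph{Average under $q_t$.} The function $s\mapsto\log\EE_{\pi_s}[w]$ is concave and gains $\Delta_t$ over $[0,1]$. Its slope at $0$ is $\EE_{p_t}[wg]/\EE_{p_t}[w]=\EE_{q_t}[g]$. Hence
\begin{equation}\label{eq:E}
\Delta_t\le\EE_{q_t}[g]=\KL(p_t\|p_*)+\Delta_t-\KL(q_t\|q_*).
\end{equation}

\emph{Average under $q_{t-1}$.} For $t\ge1$, the function $s\mapsto\EE_{q_{t-1}}[\log\pi_s]$ is largest at $s=0$, by \eqref{eq:update}. Hence
\begin{equation}\label{eq:M}
0\ge\EE_{q_{t-1}}[g]=\KL(p_t\|p_*)+\Delta_t-\KL(q_{t-1}\|q_*)+\KL(q_{t-1}\|q_t).
\end{equation}

Subtract \eqref{eq:M} from \eqref{eq:E} and use $\KL(q_{t-1}\|q_t)\ge0$ to get $\Delta_t\le\KL(q_{t-1}\|q_*)-\KL(q_t\|q_*)$. Summing over $t=1,\dots,T$ gives $\sum_{t=1}^T\Delta_t\le\KL(q_0\|q_*)$. Finally, \eqref{eq:E} at $t=0$ says that $\KL(q_0\|q_*)\le\KL(p_0\|p_*)$.
\end{proof}

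\subsection{Extension to Countable Spaces}\label{app:countable}

Theorem~\ref{thm:main} also holds when $\mathcal Z\times\mathcal Y$ is countable, with divergences in $[0,\infty]$. We require only that the algorithm be well defined: each $\exp f_\theta$ is summable, and each maximum in \eqref{eq:update} is finite. The proof is the same, with the derivatives justified as one-sided limits.

Let $h=\log(p_*/p_t)$, which equals $\Delta_t-\log(q_t/q_*)$ on $\{w>0\}$. Both $\EE_{p_t}[e^h]=1$ and $\EE_{q_t}[e^h]=e^{\Delta_t}$ are finite. As $s$ decreases from $1$ to $0$, the quotient $(e^{sh}-1)/s$ decreases from $e^h-1$ to $h$. Monotone convergence therefore gives
\[
\lim_{s\downarrow0}\ s^{-1}\log\EE_\mu[e^{sh}]=\EE_\mu[h]\in[-\infty,\infty),\qquad \mu\in\{p_t,q_t\}.
\]
For $t\ge1$, the mean $\EE_{q_{t-1}}[h]$ is well defined, because $h\le-\log p_t$ and $\log p_t$ is $q_{t-1}$-integrable. Concavity and optimality along $\pi_s$ say, respectively, that
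\[
\log\EE_{q_t}[e^{sh}]-s\Delta_t\ge\log\EE_{p_t}[e^{sh}],
\qquad
\log\EE_{p_t}[e^{sh}]\ge s\,\EE_{q_{t-1}}[h].
\]
Dividing by $s$ and letting $s\downarrow0$ yields
\[
\KL(q_t\|q_*)\le\KL(p_t\|p_*),
\qquad
\Delta_t+\KL(p_t\|p_*)\le\EE_{q_{t-1}}\Big[\log\frac{q_t}{q_*}\Big]\le\KL(q_{t-1}\|q_*).
\]
The last step integrates $\log(q_t/q_*)\le\log(q_{t-1}/q_*)+q_t/q_{t-1}-1$. If $\KL(q_0\|q_*)$ is finite, these inequalities telescope as before. Otherwise both bounds in the theorem are infinite.

\section{Proofs of the Propositions}

\subsection{Proof of Proposition~\ref{prop:param}}\label{app:param}

\begin{proof}
Let $z\in\{-1,1\}$ and $y\in\{0,1\}$ be independent under $p_\theta$, with
\[
p_\theta(y=1)=e^{\theta-2},\qquad p_\theta(z)=\frac{e^{a(\theta)z}}{2\cosh a(\theta)},\qquad a(\theta)=\operatorname{arccosh}(e^{2\theta}).
\]
The logits $f_\theta=\log p_\theta$ lie in the RKHS of all real functions on four points. Take $w=\mathbf 1\{y=1\}$, so that $\cL(\theta)=\theta-2$ and $\theta^*=1$. Start at $\theta_0=0$. Under $q_0$, the rationale $z$ is uniform and $y=1$, so
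\[
\EE_{q_0}[\log p_\theta]=\theta-2-\log\big(2\cosh a(\theta)\big)=-\theta-2-\log2.
\]
The unique maximizer on $[0,1]$ is $0$. Hence $\theta_t=0$ and $\Delta_t=1$ for all $t$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

\begin{proof}
Choose $c$ with $T-1<c<C$, put $M=c+1$, and let $n>1/c$ be an integer. Take $\mathcal Z=\{0,\dots,n\}$, $\mathcal Y=\{-1,0,1\}$, $w=\mathbf 1\{y=0\}$, and
\[
f_\theta=\theta\varphi\quad(\theta\in\RR),\qquad \varphi(z,y)=M\cdot\mathbf 1\{z=0\}+y.
\]
These logits form the RKHS with kernel $\varphi(u)\varphi(u')$. Under $p_\theta$ the variables $z$ and $y$ are independent, so $\cL(\theta)=-\log(1+e^\theta+e^{-\theta})$. This function is concave and even. Thus $\theta^*=0$, the law $p_*$ is uniform, and $\Delta_t\ge\theta_t-\log3$.

\emph{The run.} Define the strictly increasing functions
\[
r(\theta)=p_\theta(z=0)=\frac{e^{M\theta}}{n+e^{M\theta}},\qquad
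m(\theta)=\EE_{p_\theta}[y]=\frac{e^\theta-e^{-\theta}}{1+e^\theta+e^{-\theta}},
\]
whose ranges are $(0,1)$ and $(-1,1)$. The objective in \eqref{eq:update} is concave in $\theta$, with derivative $Mr(\theta_{t-1})-Mr(\theta)-m(\theta)$. Since $Mr+m$ maps $\RR$ bijectively onto $(-1,M+1)$, the update exists and is the unique solution of
\begin{equation}\label{eq:rec}
Mr(\theta_t)+m(\theta_t)=Mr(\theta_{t-1}).
\end{equation}
Let $\theta_1=M^{-1}\log(cn)>0$, so that $Mr(\theta_1)=c$. As $0<c+m(\theta_1)<M$, some $\theta_0$ satisfies \eqref{eq:rec} at $t=1$. We start the run there.

\emph{The gaps.} By \eqref{eq:rec}, each update lowers $Mr$ by less than $1$. So $r(\theta_t)\ge\delta:=(c-T+1)/M>0$ for $1\le t\le T$. Since $e^{M\theta}\ge n\,r(\theta)$, it follows that
\[
\min_{1\le t\le T}\Delta_t\ge\frac{\log n+\log\delta}{M}-\log3.
\]

\emph{The divergence.} Under $p_1$, each of the values $z=1,\dots,n$ has probability $1/(Mn)$, so the entropy of $p_1$ is at least $M^{-1}\log n$. Since $p_*$ is uniform on $3(n+1)\le6n$ points,
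\[
\KL(p_1\|p_*)\le\log(6n)-\frac{\log n}{M}=\frac{c\log n}{M}+\log6.
\]
As $n\to\infty$, the ratio of the lower bound on the gaps to this upper bound tends to $1/c>1/C$. Any sufficiently large $n$ therefore proves the claim.
\end{proof}

\end{document}
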